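# How Much Can the Replacement Bootstrap Replace?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replacement bootstrap makes a new time series from an observed one by redrawing randomly chosen symbols from their estimated conditional distribution. Its known guarantees concern a single replacement. We ask whether the finished sequence still has the distribution of the data, as measured by Ornstein's distance. Suppose that $R$ replacements are made in a sample of length $n$, in batches of $b$, with at most logarithmic context length. We prove that the method is consistent for all stationary ergodic processes if and only if $b=o(n)$ and $R=O(n)$. The sequential algorithm, introduced as an approximation to simultaneous replacement, is therefore consistent, while simultaneous replacement of a positive fraction of the sample is not. The positive result follows from a transport inequality for Gibbs samplers that needs neither mixing nor accurate conditional distributions. A construction from wiretap codes shows that its dependence on $b$ is optimal.**

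## I. Introduction

Resampling a dependent time series is difficult because one realization says little about the distribution of the series as a whole. Sani, Lazaric and Ryabko [1] proposed to keep the observed series and edit it. Their *replacement bootstrap* selects random positions and redraws the symbols there jointly, given all the others. As this is expensive, their algorithm $\mathcal R$-Boot redraws one symbol at a time. They prove that one replacement is accurate, in a time-averaged sense, for every stationary ergodic process.

A run of the algorithm makes a number of replacements proportional to the sample size. Each is conditioned on the results of earlier ones, and all use a model fitted to the sequence being edited. A guarantee for one step does not cover this. We therefore ask: *how many symbols can be replaced, in total and at once, before the output loses the distribution of the data?*

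The answer is that any linear number can be replaced in total, and any sublinear number at once. Neither limit can be relaxed. Redrawing one percent of the symbols jointly can cause an error that does not vanish, whereas redrawing every symbol a hundred times, in small batches, cannot.

The positive half comes from the inequality
$$\text{error}\le \frac bn+\frac1n\sqrt{\frac{RD}{2}},$$
where $D$ is the redundancy of the model as a code for the whole sample. The batch size is paid for only once, however many batches there are.

**Prior work.** Ornstein and Weiss [2] showed that Bernoulli processes can be estimated in the $\bar d$ distance, while general ergodic processes cannot. We study the unconditional distribution of the output, to which that obstacle does not apply. Merhav and Weinberger [3] used this criterion for memoryless sources, with partial extensions to Markov sources. Perturbation bounds for Gibbs samplers, such as [4, 5], assume that the conditional distributions are accurate.

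The closest results to our inequality are the speed limits for Markov jump processes [6, 7], which bound the Wasserstein distance travelled in terms of entropy production and the number of jumps. They are related to Marton's transport inequality [8]. For $b=1$ and a fixed model, our inequality is essentially a discrete-time speed limit. For larger batches that method gives an error of order $\sqrt{bRD}/n$. Since $D/n$ can tend to zero arbitrarily slowly [9], it proves consistency only for bounded $b$. We remove the factor $\sqrt b$.

The proofs also use the information bound on selection bias [10, 11], wiretap coset coding [12], list decoding of random linear codes [13], and approximate tensorization of entropy [14].

## II. Preliminaries

The alphabet $A$ is finite, with $|A|\ge2$, and logarithms are natural. The sample $X=(X_1,\dots,X_n)$ is generated by a stationary distribution $P$, whose marginal on $A^n$ is $P_n$. For $S\subset[n]=\{1,\dots,n\}$, we write $x_S$ for the restriction of $x$ to $S$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence. The conditional entropies $h_k(P)=H(X_{k+1}\mid X_{1:k})$ decrease to the entropy rate $h_\infty(P)$.

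Let $\operatorname{dist}$ be the Hamming distance. Ornstein's distance between distributions on $A^n$ is
$$\bar d_n(\mu,\nu)=\frac1n\min\mathbb E\operatorname{dist}(U,V)=\frac1n\max_f\,(\mathbb E_\mu f-\mathbb E_\nu f).$$
The minimum is over couplings of $U\sim\mu$ and $V\sim\nu$, and the maximum is over 1-Lipschitz functions.

**Definition 1.** *If a bootstrap algorithm has input $X\sim P_n$ and output $Y$, its* error *is $e_n(P)=\bar d_n(\mathcal L(Y),P_n)$, where $\mathcal L(Y)$ is the distribution of $Y$. The algorithm is* consistent *for $P$ if $e_n(P)\to0$.*

Stationary distributions form a compact metrizable space under weak convergence. In this space the distributions carried by one periodic orbit are dense, and the ergodic distributions form a dense $G_\delta$ set [15].

## III. The Replacement Bootstrap in Batches

A *model* consists of a summary $W=w(X)$ of the sample and, for each value $w$, a strictly positive distribution $\rho_w$ on $A^n$. Its *redundancy* is
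$$D=H(W)+\mathbb E[-\log\rho_W(X)]-H(X)=\mathbb E\,\mathrm{KL}\big(\mathcal L(X\mid W)\,\|\,\rho_W\big).\tag{1}$$

**Definition 2.** *The* replacement bootstrap *with $J\ge1$ batches of size $b\in[n]$ starts from $Z^0=X$. To obtain $Z^{r+1}$ from $Z^r$, it draws a fresh uniform $b$-element set $S\subset[n]$ and redraws the symbols in $S$ from $\rho_W(\cdot\mid Z^r_{S^c})$. The output is $Y=Z^J$, and the number of replacements is $R=bJ$.*

The model of [1] is a version of B. Ryabko's universal measure [16] in which the counts are computed once, from the original sample.

**Definition 3.** *Let $W$ be the table of counts $\#(v)$ in $X$ of all words $v$ of length at most $K_n+1$. Put*
$$\hat P(a\mid v)=\frac{\#(va)+1/2}{\sum_{a'}\#(va')+|A|/2},\qquad \mathcal K^m(z)=|A|^{-m}\prod_{t=m+1}^n\hat P(z_t\mid z_{t-m:t-1}).$$
*The* fitted measure *is the probability measure $\rho_W$ proportional to $\sum_{m=0}^{K_n}\omega_{m+1}\mathcal K^m$, where $\omega_m=1/\log(m+1)-1/\log(m+2)$.*

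With this model, $b=1$ gives $\mathcal R$-Boot and $J=1$ gives simultaneous replacement.

**Assumption 1.** *The fitted measure is used, with $K_n\to\infty$ and $K_n\le C\log n$ for a constant $C<1/\log|A|$.*

Under this assumption $W$ has $e^{o(n)}$ possible values, since it consists of $O(n^{C\log|A|})$ integers between $0$ and $n$.

## IV. Theoretical Guarantees

**Theorem 1.** *Under Assumption 1, the replacement bootstrap is consistent for every stationary ergodic process if and only if*
$$b_n=o(n)\qquad\text{and}\qquad R_n=O(n).$$

We deduce this from the results below, which are proved in the appendices. The first does not require stationarity.

**Theorem 2.** *For every distribution of $X$ on $A^n$, every model, and all $b$ and $J$,*
$$\bar d_n\big(\mathcal L(Y),\mathcal L(X)\big)\le\frac bn+\frac1n\sqrt{\frac{RD}2}.\tag{2}$$

**Proposition 1.** *Let $P$ be stationary ergodic, $K_n\to\infty$, and $K_n\le C\log n$ with $Ch_\infty(P)<1$. Then the fitted measure has $D=o(n)$.*

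Together these give sufficiency in Theorem 1. Taking $W$ constant shows that the same two conditions suffice for any universal measure $\rho$, that is, one with $\mathrm{KL}(P_n\|\rho_n)=o(n)$ for all stationary ergodic $P$.

The individual replacements need not be accurate. Let $X$ be fair coin flips, and let $\rho$ give words of even parity twice the weight of the others. Every one-symbol replacement then uses the probabilities $2/3$ and $1/3$ in place of $1/2$. Nevertheless $D\le\log(3/2)$.

Large batches fail whatever estimator is used, provided it cannot memorize the sample. Let
$$H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x),\qquad 0\le x\le1-1/q.$$

**Theorem 3.** *Let $0<\delta\le1$ and $b_n\ge\delta n$ for infinitely many $n$. Let $S$ be a uniform $b_n$-element set independent of $X$. Suppose $Y$ is generated by any randomized rule from $S$, $X_{S^c}$ and a summary of $X$ with $e^{o(n)}$ possible values. If $q\le|A|$ is a prime power, $\ell\ge1$ is an integer, and*
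$$0<c<\ell^{-1}H_q^{-1}\big(1-(1-\delta)^\ell\big),$$
*then some stationary ergodic $P$ has $\limsup_n e_n(P)\ge c$.*

The theorem applies to any number of batches, with $S$ the first batch. This proves that $b_n=o(n)$ is necessary.

It also shows that the first term of (2) is sharp. With $q=2$ and $\ell=\lceil1/\delta\rceil\le2/\delta$, the value $c=\delta/14$ is allowed, because $H_2(1/7)<1-1/e$. So for $b_n=\lceil\delta n\rceil$ and $R_n=O(n)$, the worst asymptotic error lies between $\delta/14$ and $\delta$. With $\ell=1$, every positive $c<\delta-1/\log_2q$ is allowed. Hence the coefficient $1$ of $b/n$ cannot be lowered uniformly over alphabets.

Returning $Y=X$ would satisfy Definition 1, so it matters that the algorithm does not just copy its input. Call $Q$ *regular* if it is a stationary finite-order Markov chain with positive transition probabilities, and $Q(v)\ge c_Qe^{-\lambda|v|}$ for all words $v$, with some $c_Q>0$ and $\lambda<1/C$. Any chain with positive transitions is regular when $C$ is small enough.

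**Proposition 2.** *Suppose that Assumption 1 holds, $b_n=o(n)$, and the source is regular. For every $\eta>0$ there is $\tau$ such that $I(X;Y)\le\eta n$ for all large $n$ with $R_n\ge\tau n$.*

For these sources, a linear number of replacements preserves the distribution while leaving arbitrarily little information per symbol about the sample. The same forgetting makes a superlinear number of replacements fail for other sources.

**Theorem 4.** *Suppose that Assumption 1 holds, $b_n=o(n)$, and $\limsup_n R_n/n=\infty$. Then for a residual set of stationary distributions $P$, all of them ergodic,*
$$\limsup_ne_n(P)\ge1-\max_aP(X_1=a)>0.$$

This completes the proof of Theorem 1.

## V. The Parameters Used in Practice

The experiments of [1] take $b=1$, $R=0.75n$ or $3.5n$, and $K_n=\lfloor1.5\log n\rfloor$. This context length is outside Assumption 1. Theorem 2 and Proposition 1 still give consistency for every stationary ergodic process with $h_\infty<2/3$. We do not know whether the restriction $Ch_\infty<1$ can be removed.

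Consistency here means that every 1-Lipschitz statistic of $Y$ has the correct distribution up to $o(n)$ in Wasserstein distance. It does not imply accuracy on the scale $\sqrt n$, at which the maximum drawdown is evaluated in [1]. Nor does it imply the validity of confidence intervals computed conditionally on $X$.

## Appendix A. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The idea is to replace a test function by its average over blanked copies of the sequence. A batch changes the expectation of this average only to the extent that the new sequence reveals which positions were redrawn.

Condition on $W=w$. Write $\rho=\rho_w$, and let $\nu_r$ be the distribution of $Z^r$. Add to $A$ a blank symbol at distance $1/2$ from every letter, and let $z^S$ be $z$ with blanks in $S$. Let $f$ be 1-Lipschitz on $A^n$. Extend it to a 1-Lipschitz function on words with blanks, and put
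$$g(z)=\mathbb E_Sf(z^S),$$
where $S$ is a uniform $b$-element set. Then $|f-g|\le b/2$ on $A^n$.

Fix $z$ and reveal the elements of $S$ one at a time, in random order. The conditional distributions of $S$ for two values of the next element are exchanged by a transposition of $[n]$. Applying this transposition to $S$ moves $z^S$ by at most $1$. Each martingale increment of $f(z^S)$ therefore lies in an interval of length $1$, and Hoeffding's lemma gives
$$\log\mathbb E_S\,e^{\theta(f(z^S)-g(z))}\le\theta^2b/8\qquad(\theta\in\mathbb R).\tag{3}$$

Now let $S$ be the batch that turns $Z^r$ into $Z^{r+1}$. It is independent of $Z^r$, and $(Z^r)^S=(Z^{r+1})^S$. Hence
$$\mathbb Eg(Z^r)-\mathbb Eg(Z^{r+1})=\mathbb E\big[f((Z^{r+1})^S)-g(Z^{r+1})\big].$$
Apply the Donsker–Varadhan inequality to the joint distribution of $(S,Z^{r+1})$ and the product of its marginals, as in [10, 11]. Using (3) and optimizing over $\theta$, we get
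$$|\mathbb Eg(Z^r)-\mathbb Eg(Z^{r+1})|\le\sqrt{b\,I(S;Z^{r+1})/2}.$$

For each fixed $S$ the update preserves $\rho$, so it does not increase the divergence from $\rho$. Thus
$$I(S;Z^{r+1})=\mathbb E\,\mathrm{KL}\big(\mathcal L(Z^{r+1}\mid S)\,\|\,\rho\big)-\mathrm{KL}(\nu_{r+1}\|\rho)\le\mathrm{KL}(\nu_r\|\rho)-\mathrm{KL}(\nu_{r+1}\|\rho).$$
Summing over $r$ with the Cauchy–Schwarz inequality bounds the total change of $\mathbb Eg$ by $\sqrt{bJ\,\mathrm{KL}(\nu_0\|\rho)/2}$. Averaging over $w$, by Jensen's inequality and (1),
$$|\mathbb Eg(Y)-\mathbb Eg(X)|\le\sqrt{RD/2}.$$
Replacing $g$ by $f$ at the two ends costs at most $b$. ∎

*Proof of Proposition 1.* Write $K=K_n$ and fix $m$. If a context of length $m$ is followed by a symbol $N\ge1$ times in $X$, smoothing raises its maximum-likelihood loss by at most $N\log(1+|A|/(2N))\le|A|/2$. The maximum-likelihood loss is at most the loss under the true conditional probabilities of order $m$. The weight of $\mathcal K^m$ in $\rho_W$ is bounded below, so
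$$\mathbb E[-\log\rho_W(X)]\le nh_m(P)+O_m(1).$$
As $H(X)\ge nh_\infty(P)$ and $m$ is arbitrary, it remains to prove that $H(W)=o(n)$.

The table $W$ is determined by $X_{1:K}$ and the counts of words of length $K+1$. Choose $k$ and $h'$ with $h_k(P)<h'<1/C$. Call a word of length $K+1$ *typical* if the order-$k$ Markov approximation of $P$ gives it probability at least $e^{-h'(K+1)}$. There are $O(n^{Ch'})$ typical words, so their counts have entropy $o(n)$.

Mark each position covered by an occurrence of an atypical word. Apply the ergodic theorem to $-\log P(X_t\mid X_{t-k:t-1})$, forwards and backwards from a given position of the two-sided process. It shows that the probability of being marked tends to zero, uniformly in the position. The word obtained by blanking all unmarked positions therefore has entropy $o(n)$. This word determines the counts of all atypical words. ∎

## Appendix B. Proof of Theorem 3

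We build a process with infinitely many block scales. At each scale, the choice of blocks is hidden by the erasures, although few choices are close to any one word.

Choose $0<\delta'<\delta$ and $c_0>c$ with $c_0\ell\le1-1/q$ and
$$H_q(c_0\ell)<1-(1-\delta')^\ell.\tag{4}$$
A *$\delta'$-random set* contains each position independently with probability $\delta'$. A set $S$ *hides* a family of distributions if they all have the same marginal on $S^c$. Every superset of $S$ then hides the family too.

A *code* of length $u$ is a family $(\mu^a)_{a\in\mathbb F}$ of distributions on $A^u$, labelled by a finite field. Let $\alpha$ be the probability that a $\delta'$-random set fails to hide it. The code is *good* if there are $c'>c$ and $\beta\in(\alpha,1]$ such that, for all $m$ and all $y\in A^{mu}$, the set
$$E_y=\big\{a\in\mathbb F^m:\operatorname{dist}\big(y,\operatorname{supp}(\mu^{a_1}\otimes\dots\otimes\mu^{a_m})\big)\le c'mu\big\}$$
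has at most $|\mathbb F|^{(1-\beta)m}$ elements.

**A first good code.** Identify $\mathbb F_q$ with a subset of $A$, and let $\mu^a$ be uniform on the words in $\mathbb F_q^\ell$ with sum $a$. Any nonempty set hides this code, so $\alpha=(1-\delta')^\ell$. Take $c'=c_0$. Changing to $0$ the letters of $y$ outside $\mathbb F_q$ can only enlarge $E_y$. After this change, $E_y$ lies in the Hamming ball of radius $c_0\ell m$ around the vector of block sums of $y$. So we may take $\beta=1-H_q(c_0\ell)$, which exceeds $\alpha$ by (4).

**Lemma 1.** *Fix a good code. Put $\gamma=(\beta-\alpha)/4$, $r=\lfloor(\alpha+2\gamma)m\rfloor$ and $s=\lfloor\gamma m\rfloor$. There is a constant $L$ such that, for all large $m$, some linear map $G:\mathbb F^r\times\mathbb F^s\to\mathbb F^m$ has both of these properties.*

*(i) $|G^{-1}(E_y)|\le L$ for all $y\in A^{mu}$.*

*(ii) Let $V\subset[m]$ contain each index independently with probability $\alpha$. With probability $1-o(1)$, the map $x\mapsto G(x,0)_V$ is onto $\mathbb F^V$.*

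*Proof.* Choose $G$ uniformly at random. Linearly independent vectors have independent uniform images, and $r+s\le(\beta-\gamma)m$. So the probability that some $G^{-1}(E_y)$ contains $j$ independent vectors is at most $|A|^{um}|\mathbb F|^{-\gamma mj}$. For a large constant $j$ this tends to zero, giving (i) with $L=|\mathbb F|^j$.

With probability $1-o(1)$ we have $|V|\le(\alpha+\gamma)m$. For such $V$, surjectivity fails with probability at most $|\mathbb F|^{|V|-r}=o(1)$. Markov's inequality gives a $G$ with both properties. ∎

A *concatenation* of a family of distributions on $A^u$ is a process formed as follows. Cut $\mathbb Z$ into blocks of length $u$ with a uniformly random phase. Give the blocks labels, whose joint distribution is arbitrary and may depend on the phase. Then fill the blocks independently according to their labels.

**Lemma 2.** *Given a good code and $\epsilon>0$, there are an arbitrarily large $n$, a set $T\subset A^n$, and a new good code with the following properties. Every concatenation of the new code is a concatenation of the old one. For every such process, $X\in T$ almost surely and*
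$$\Pr\big(\operatorname{dist}(Y,T)\le cn\big)\le\epsilon.$$

*Proof.* Fix $c''\in(c,c')$ and put $\eta=1-c''/c'$. Fix a prime power $q'$ with $2(L/q')^\eta\le(q')^{-\eta/2}$, and an integer $M$ with $c\le(1-2/M)c'$. Let $n\to\infty$ through values with $b_n\ge\delta n$. Put $m=\lfloor n/(Mu)\rfloor$ and $u'=mu$, and take $G$ from Lemma 1.

For $\sigma\in\mathbb F^s$, define a distribution $\lambda^\sigma$ on $A^{u'}$ as follows. Draw $U$ uniformly from $\mathbb F^r$, set $a=G(U,\sigma)$, and sample from $\mu^{a_1}\otimes\dots\otimes\mu^{a_m}$. This family has two properties.

(a) Each word of length $u'$ is within $c'u'$ of $\operatorname{supp}\lambda^\sigma$ for at most $L$ values of $\sigma$. This follows from (i).

(b) A $\delta'$-random set hides $(\lambda^\sigma)$ with probability $1-o(1)$. Indeed, let $V$ be the set of sub-blocks in which it fails to hide the old code. When the map in (ii) is onto, $a_V$ is uniform for every $\sigma$. The distribution of the visible symbols in the other sub-blocks does not depend on their labels.

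*Any $q'$ members of the family form a good code.* Cut a word into $m'$ blocks of length $u'$. Suppose it is within $c''m'u'$ of the support for a given sequence of labels. Then at least $\eta m'$ of its blocks are within $c'u'$ of their respective supports. By (a), the fraction of label sequences with this property is at most
$$2^{m'}(L/q')^{\eta m'}\le(q')^{-\eta m'/2}.$$
So the new code has parameters $c''$ and $\eta/2$ in place of $c'$ and $\beta$. By (b), its probability of not being hidden is below $\eta/2$ for large $n$.

*Choice of the members.* Consider any concatenation of $(\lambda^\sigma)$. Let $\mathcal H$ be the event that, in each block meeting $[n]$, the positions lying in $S$ or outside $[n]$ hide the family. At most $M+2$ blocks meet $[n]$. Also, $S$ can be coupled to contain a $\delta'$-random subset of $[n]$ with probability $1-o(1)$. Hence $\Pr(\mathcal H)=1-o(1)$ by (b).

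The event $\mathcal H$ depends only on $S$ and the phase. On it, the conditional distribution of $X_{S^c}$ given $S$, the phase and the labels does not depend on the labels.

Let $\Phi(\cdot\mid S,X_{S^c},w)$ be the distribution of the output when the summary equals $w$, defined arbitrarily on impossible inputs. Let $F_\sigma\subset A^n$ consist of the words that have a length-$u'$ subword within $c'u'$ of $\operatorname{supp}\lambda^\sigma$. The number
$$\pi(\sigma)=\sum_w\mathbb E\big[\mathbf 1_{\mathcal H}\,\Phi(F_\sigma\mid S,X_{S^c},w)\big]$$
is then the same for all concatenations, and it bounds $\Pr(\mathcal H,\,Y\in F_\sigma)$ for each of them.

By (a), a word belongs to at most $nL$ of the sets $F_\sigma$. Therefore $\sum_\sigma\pi(\sigma)\le nL\,e^{o(n)}$. There are $e^{\Omega(n)}$ values of $\sigma$, so the $q'$ smallest values of $\pi$ sum to $o(1)$. Take the corresponding distributions as the new code.

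Let $T$ be the set of length-$n$ words that can occur in concatenations of the new code. In any such word, complete blocks cover at least $(1-2/M)n$ positions. So if $\operatorname{dist}(Y,T)\le cn$, then on some complete block $Y$ is within $c'u'$ of one of the chosen supports. This has probability at most $\Pr(\mathcal H^c)+o(1)=o(1)$. ∎

*Proof of Theorem 3.* Apply Lemma 2 repeatedly, with $\epsilon=2^{-j}$ at step $j$. This gives codes, sample sizes $n_j\to\infty$, and sets $T_j$. Put
$$g_j(x)=\Pr\big(\operatorname{dist}(Y,T_j)\le cn_j\mid X_{1:n_j}=x\big).$$
Let $P^{(i)}$ be the concatenation of the $i$-th code with a constant label. It is stationary, and for all $j\le i$ it satisfies $P^{(i)}(T_j)=1$ and $\mathbb Eg_j\le2^{-j}$. A weak limit point satisfies these relations for all $j$.

Almost every ergodic component $P$ of that limit has $P(T_j)=1$ for all $j$ and $\sum_j\mathbb E_Pg_j<\infty$. The test function $\operatorname{dist}(\cdot,T_j)$ now gives $e_{n_j}(P)\ge c(1-\mathbb E_Pg_j)\to c$. ∎

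## Appendix C. Proof of Proposition 2

Let the source $Q$ be regular, of minimal order $k$, with all transition probabilities at least $p>0$. Write $K=K_n$ and $b=b_n$. Implied constants may depend on $Q$. Changing one symbol of a word changes its $Q$-log-probability by $O(1)$.

**Lemma 3.** *Fix $\tau$, and let $S$ be the batch applied to $Z^r$. Uniformly in $r\le\lceil\tau n/b\rceil$,*
$$\mathbb E\,\mathrm{KL}\big(\rho_W(\cdot\mid Z^r_{S^c})\,\|\,Q_n(\cdot\mid Z^r_{S^c})\big)=o(b).$$

*Proof.* Put $\epsilon=(1-C\lambda)/2$ and take a word $v$ with $k\le|v|\le K$. Cut the sample into slots of length $K+1$. Given the past, each slot begins with $v$ with probability at least $p^kQ(v)\ge p^kc_Qn^{2\epsilon-1}$. By Chernoff's bound, with probability $1-o(1)$ every such $v$ occurs, followed by a symbol, at least $n^\epsilon$ times.

By the strong Markov property, the symbols following successive occurrences of $v$ are i.i.d. with distribution $Q(\cdot\mid v)$. Apply Hoeffding's inequality, with a union bound over words, letters and numbers of occurrences. With probability $1-o(1)$,
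$$\hat P(a\mid v)=\big(1+O(n^{-\epsilon/3})\big)Q(a\mid v)\qquad\text{whenever }k\le|v|\le K.$$

Write $\rho_W=\rho^-+\rho^+$, separating the orders $m<k$ from the orders $m\ge k$. On the above event, for $k\le m\le K$, changing the symbol at position $t$ changes $\log(\mathcal K^m/Q_n)$ by at most
$$O(Kn^{-\epsilon/3})+O(1)\,\mathbf 1\{t\le K\}.\tag{5}$$
The same bound then holds for $\log(\rho^+/Q_n)$.

By Theorem 2 and Proposition 1, $\bar d_n(\mathcal L(Z^r),Q_n)\to0$ uniformly in $r$. Hence the frequencies of words of length $k+1$ in $Z^r$ converge in probability to their $Q$-probabilities. As $b=o(n)$, this holds uniformly for all $z$ that agree with $Z^r$ outside $S$. For $|v|\le k$, the estimates $\hat P(a\mid v)$ converge in probability to $Q(a\mid v)$.

It follows that $-\log\mathcal K^m(z)=nh_m(Q)+o(n)$ for these $z$ and all $m\le k$, with probability $1-o(1)$. Minimality of $k$ gives $h_m>h_k$ for $m<k$. Thus $\rho^-(z)\le e^{-\Omega(n)}\rho^+(z)$.

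The divergence in the lemma is at most the oscillation of $\log(\rho_W/Q_n)$ over these $z$. By (5), with probability $1-o(1)$ it is at most $o(b)+O(|S\cap[K]|)$. It is always $O(b)$, since $Q_n(z_S\mid z_{S^c})\ge e^{-O(b)}$. Finally, $\mathbb E|S\cap[K]|=bK/n=o(b)$. ∎

We also need a standard fact; compare [14, Lemma 2.2]. If $\mu$ is a distribution on a finite product space and $\max\mu/\min\mu\le M$, then
$$\mathrm{KL}(\nu\|\mu)\le M\sum_t\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid z_{-t})\,\|\,\mu(\cdot\mid z_{-t})\big),\tag{6}$$
where $z_{-t}$ omits coordinate $t$. To see this, put $\phi=\nu/\mu$. The left side is $\inf_{s>0}\mathbb E_\mu[\phi\log(\phi/s)-\phi+s]$. The $t$-th summand is the same infimum with $s$ allowed to depend on $z_{-t}$. The integrand is nonnegative, so both sides can be compared with their versions for the uniform measure, where the inequality holds with constant $1$.

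**Lemma 4.** *For every $\eta>0$ there is $\kappa\in(0,1)$ such that, for all large $n$ and all distributions $\nu$ on $A^n$,*
$$\mathbb E_S\,\mathrm{KL}(\nu_{S^c}\|Q_{S^c})\le\mathrm{KL}(\nu\|Q_n)-\kappa\frac bn\big(\mathrm{KL}(\nu\|Q_n)-\eta n\big).$$

*Proof.* Choose $\ell>k$ with $(k/\ell)\log(1/p)<\eta$. For $t\notin B\subset[n]$, put
$$a_t(B)=\mathbb E_\nu\mathrm{KL}\big(\nu(z_t\in\cdot\mid z_B)\,\|\,Q(z_t\in\cdot\mid z_B)\big),\qquad a_t=a_t\big([\min(t+\ell,n)]\setminus\{t\}\big).$$
Suppose $B$ contains all other positions within distance $k$ of $t$. Then enlarging $B$ leaves the $Q$-conditional unchanged, so by convexity it can only increase $a_t(B)$.

By the chain rule,
$$\mathrm{KL}(\nu\|Q_n)-\mathrm{KL}(\nu_{S^c}\|Q_{S^c})=\sum_{t\in S}a_t\big(S^c\cup[t-1]\big).$$
The term for $t$ is at least $a_t$ if $S$ contains none of $t+1,\dots,t+\ell$. Since $b=o(n)$, the expectation of the sum is at least $\frac b{2n}\sum_ta_t$ for large $n$.

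Next cut $[n]$ into blocks of length $\ell$, and expand $\mathrm{KL}(\nu\|Q_n)$ block by block. Given the preceding blocks, the last $k$ symbols of a block contribute at most $k\log(1/p)$. Given these as well, (6) applies to the remaining symbols with $M=p^{-\ell}$. After averaging, its term for position $t$ is at most $a_t$. An incomplete final block contributes at most $\ell\log(1/p)$. Hence
$$\mathrm{KL}(\nu\|Q_n)\le\eta n+p^{-\ell}\sum_ta_t$$
for large $n$. Take $\kappa=p^\ell/2$. ∎

*Proof of Proposition 2.* Put $F_r=\mathbb E\,\mathrm{KL}(\mathcal L(Z^r\mid X)\,\|\,Q_n)$. Then $I(X;Z^r)\le F_r$ and $F_0\le n\log|A|$.

By convexity, conditioning also on the batch $S$ can only increase $F_{r+1}$. Split the resulting divergence by the chain rule into its part on $S^c$ and its conditional part on $S$. Lemma 4 bounds the first and Lemma 3 the second, giving
$$F_{r+1}-\eta n\le(1-\kappa b/n)(F_r-\eta n)+o(b).$$
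At $J'=\lceil\tau n/b\rceil$ we obtain $F_{J'}\le\eta n+e^{-\kappa\tau}n\log|A|+o(n)$.

If $R\ge\tau n$, then $J\ge J'$, and $Y$ depends on $X$ only through $(Z^{J'},W)$. So $I(X;Y)\le F_{J'}+H(W)\le2\eta n$ for a sufficiently large fixed $\tau$ and all large $n$. Since $\eta$ is arbitrary, the proposition follows. ∎

## Appendix D. Proof of Theorem 4

**Lemma 5.** *Regular chains are dense among stationary distributions.*

*Proof.* It suffices to approximate the distribution $\pi$ of a periodic orbit. Choose $\theta$ with $\log|A|<\theta<1/C$. Let $O_k$ be the set of words of length $k+1$ that occur in the orbit, and put
$$\Lambda_k=\max_Q\,\big[h_\infty(Q)+\theta Q(O_k)\big],$$
the maximum being over stationary $Q$. The numbers $\Lambda_k$ are nonincreasing and at least $\theta$.

By the theory of Gibbs measures [17, Chapter 1], the maximizer $Q^k$ is a Markov chain with positive transitions. Since the potential $\theta\mathbf 1_{O_k}$ is nonnegative, the Gibbs property gives $Q^k(v)\ge c_ke^{-\Lambda_k|v|}$ for some $c_k>0$.

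Let $Q^*$ be a limit point of $(Q^k)$, and let $t$ be the mass it gives to the orbit. We have $Q^k(O_k)\le Q^k(O_j)$ for $k\ge j$, and $Q^*(O_j)\downarrow t$. The entropy rate is upper semicontinuous and affine, so
$$\theta\le\lim_k\Lambda_k\le h_\infty(Q^*)+\theta t\le(1-t)\log|A|+\theta t.$$
Hence $t=1$, $Q^k\to\pi$ and $\Lambda_k\to\theta$. In particular $Q^k$ is regular for large $k$. ∎

*Proof of Theorem 4.* Put $\Delta(P)=1-\max_aP(X_1=a)$. Both $\Delta$ and $e_n$ are continuous in $P$, so the sets
$$U_j=\{P:\ e_n(P)>\Delta(P)-1/j\ \text{ for some }n\ge j\}$$
are open. The set where $\Delta>0$ is open and dense, and the ergodic distributions are residual. It therefore suffices to show that each regular $Q$ lies in the closure of each $U_j$.

Fix $0<\epsilon<\min(1/j,\Delta(Q))$. For fixed $y$ and $X\sim Q_n$, the mean of $\operatorname{dist}(X,y)$ is at least $\Delta(Q)n$. Its Doob martingale has bounded increments, because two copies of $Q$ with different pasts can be coupled to coalesce in bounded expected time. Azuma's inequality gives $\gamma>0$, independent of $y$ and $n$, with
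$$Q\big(\operatorname{dist}(X,y)\le(\Delta(Q)-\epsilon)n\big)\le e^{-\gamma n}.\tag{7}$$

Let $n\to\infty$ along a subsequence on which $R_n/n\to\infty$. Draw a word $\xi$ of length $n^2$ from $Q$, and let $T(\xi)$ be the set of its length-$n$ subwords. Run the bootstrap on the subword at any fixed position. Proposition 2 gives $I(\xi;Y)=o(n)$, and this quantity is the same for all positions.

Let $E$ be the event that $\operatorname{dist}(Y,T(\xi))\le(\Delta(Q)-\epsilon)n$. If $\xi$ and $Y$ were independent, (7) would bound its probability by $n^2e^{-\gamma n}$. The data-processing inequality for the indicator of $E$ therefore gives
$$\Pr(E)\le\frac{I(\xi;Y)+\log2}{\gamma n-2\log n}=o(1).\tag{8}$$

Let $P^\xi$ repeat $\xi$ periodically with a uniform phase. By the ergodic theorem, $P^\xi\to Q$ weakly, in probability. For all but a fraction $1/n$ of the phases, the sample from $P^\xi$ lies within one copy of $\xi$. Average (8) over these phases, apply Markov's inequality, and use the test function $\operatorname{dist}(\cdot,T(\xi))$. With probability tending to one over $\xi$,
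$$e_n(P^\xi)\ge\Delta(Q)-\epsilon-o(1).$$
So every neighbourhood of $Q$ contains a point of $U_j$. ∎
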